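# The deterministic matrix–vector complexity of a quadratic plus a convex term under arbitrary eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constant factors, how many products with $A$ a deterministic method needs to minimize $\frac12\langle x,Ax\rangle+f_2(x)$ for an arbitrary convex $f_2$, when the eigenvalues of $A$ interlace any given list. Arithmetic is exact, and computations with $f_2$ are not counted. The answer is given by a one-line recursion and is attained by a nested proximal conjugate descent. It has the same order as the worst-case iteration count of conjugate gradients on linear systems of the same class. If the spectrum is prescribed exactly, the same answer holds for methods that evaluate gradients only at feasible points, and for all deterministic methods when the rank of $A$ is less than half the dimension.

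**keywords:** non-smooth optimization, conjugate gradient, proximal algorithm, oracle complexity

## 1 Introduction

The Lasso, constrained least squares and many other inverse problems take the form

$$\underset{x}{\text{minimize}}\ F(x)=f_1(x)+f_2(x),\tag{1}$$

under the following hypotheses.

**Assumption 1.**
- *$f_1(x)=\frac12\langle x,Ax\rangle$, with $A$ symmetric positive semidefinite,*
- *$f_2$ is proper, convex and lower semi-continuous, and includes any linear term,*
- *$F$ is coercive.*

Kowalski [14] proposed to carry the conjugate gradient method (CG) over to non-smooth problems by conjugating forward–backward directions. Much of the value of CG lies in the way it exploits the distribution of the eigenvalues. We ask how much of this survives the addition of $f_2$.

A method is given $f_2$, a point $x_0\in\operatorname{dom}f_2$, and a list $\Lambda=(\lambda_1,\dots,\lambda_n)$ with $0\le\lambda_1\le\dots\le\lambda_n$. It learns about $A$ only through products $x\mapsto Ax=\nabla f_1(x)$. Only these products are counted. Arithmetic is exact, and convex problems built from $f_2$ and known data are solved exactly.

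A symmetric matrix of order at most $n$ *interlaces* $\Lambda$ if, for each $i$, its $i$-th smallest eigenvalue is at least $\lambda_i$ and its $i$-th largest is at most $\lambda_{n+1-i}$. This covers bounds on the condition number, outliers at either end, eigenvalue decay, and clustering around a point.

Let $F^*=\min F$, and let $\log$ denote the logarithm in base 2. We consider two accuracy requirements.

- **(R)** $F(x)-F^*\le\epsilon\,(F(x_0)-F^*)$, where $\lambda_1>0$ and $0<\epsilon\le\frac12$. Put $\sigma_0=\lambda_1$ and $U_0=\lceil\log(1/\epsilon)\rceil$.
- **(D)** $F(x)-F^*\le\rho\operatorname{dist}(x_0,\arg\min F)^2$, where $\rho>0$ and $\rho\ge\lambda_1$. Put $\sigma_0=\rho$ and $U_0=1$.

In both cases define

$$\sigma_p=4^p\sigma_0,\qquad N(\sigma)=\#\{i:\lambda_i\le\sigma\},\qquad N_p=N(\sigma_p)\ge1,$$

$$U_{p+1}=U_p+\min(U_p,N_p).\tag{2}$$

Let $w_k=\lambda_{n+1-k}-\lambda_k$. Finally, let $K$ be the least integer $k\ge1$ such that

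$$w_k\le0\qquad\text{or}\qquad U_p\le k\log\Big(1+\sqrt{\sigma_p/w_k}\Big)\ \text{ for some }p\ge0.\tag{3}$$

We prove that $O(K)$ products suffice for every $f_2$ and every $A$ interlacing $\Lambda$ (Theorem 1). No deterministic method does better on this class (Theorem 2), and $K$ is also the order of the worst case of CG (Corollary 1). All constants are universal. Thus every worst-case bound for CG on an interlacing class extends to Problem (1) at the cost of a constant factor.

If the spectrum of $A$ is exactly $\Lambda$, the lower bound still holds for methods that query only points of $\operatorname{dom}f_2$. It holds without this restriction when $\lambda_K\le\sigma_0$. We do not treat randomized methods or non-quadratic $f_1$.

Section 2 collects the tools, and Section 3 reviews earlier work. Section 4 analyzes a general conjugate descent that can be nested inside itself. Section 5 supplies its proximal step and proves the two theorems.

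## 2 Reminder on convex analysis and interlacing

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $d_W$ for the distance to a subspace $W$. The first statement is a case of Fenchel duality [21, Theorem 31.1].

**Proposition 1.** *Let $\phi$ be proper, convex and lower semi-continuous, let $s>0$ and $a\in\mathbb R$. Then $a\le\inf(\phi+\frac s2d_W^2)$ if and only if there are $\ell\in\mathbb R$ and $G\perp W$ with*
$$\ell+\langle G,\cdot\rangle\le\phi,\qquad a\le\ell-\|G\|^2/(2s).$$

**Proposition 2** (Cauchy; Fan and Pall [10])**.** *A real symmetric matrix interlaces $\Lambda$ if and only if it is a leading principal block of a real symmetric matrix with spectrum $\Lambda$.*

In particular, compressing an interlacing matrix to a subspace gives an interlacing matrix.

After one product we can translate the problem, so we assume from now on that $x_0=0$. Our algorithms maintain a growing subspace $V$, initially $\{0\}$, on which $A$ is known.

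**Definition 1** (Lower model)**.**
$$F_V(y)=\sup_{v\in V}\Big(\langle Av,y\rangle-\tfrac12\langle Av,v\rangle\Big)+f_2(y).$$

This convex function is known without further products. It satisfies $F_V\le F$, with equality on $V$, and it increases with $V$.

## 3 State of the art

### 3.1 Conjugate gradient

The spectral theory of CG [12] includes the outlier bounds of Axelsson and Lindskog [1], the superlinear bounds of Winther [25], and the asymptotic description of Beckermann and Kuijlaars [4] by constrained equilibrium measures. Chou [7] and Nemirovski [18] showed that Krylov methods are optimal among deterministic methods, up to a constant factor, on orthogonally invariant classes. We use their adversary.

Formula (3) appears to be new even for linear systems. The usual outlier bounds can exceed it by an unbounded factor (Section 5.4).

### 3.2 Proximal algorithms

The guarantees for the forward–backward algorithm [8] and for FISTA [2] involve only extreme eigenvalues. Besides [14], conjugate directions for non-smooth problems were studied by Hamana and Narushima [11] and by Chen and Yang [6]. Schmelzer and Stoll [22] treat non-negativity constraints.

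Proximal quasi-Newton methods [3] have non-asymptotic superlinear rates [24]. Large eigenvalues can be removed by low-rank approximation [15, 26]. Loginov et al. [16] use quadratic models that are exact on the explored subspace, for problems over $\ell_p$ balls. We know of no earlier matching bounds for arbitrary $\Lambda$ and $f_2$.

### 3.3 Other ingredients

Several ideas below are borrowed. Acceleration by orthogonal gradients and subspace search goes back to Nemirovski and Yudin [19]; see also [9]. Our inexact proximal condition is in the spirit of [17]. Log-determinant potentials are standard in quasi-Newton analysis [5], and our model matrix is a block form of Powell's symmetric update [20]. Nested loops over spectral scales appear in [13]. Polynomial inverse images are a classical tool of approximation theory [23].

## 4 A general conjugate descent algorithm

This section studies one loop, which has two effects: it accelerates, and it deflates small eigenvalues. These correspond to the two terms of the minimum in (2).

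### 4.1 The general loop

**Definition 2.** *A* request *is a pair $(Q,W)$, where $Q$ is a known positive semidefinite quadratic form and $W$ is a subspace. It is* answered at level $s>0$ *once $V$ has been enlarged so that $W\subset V$ and*
$$\min_V(F+Q)\le\inf\Big(F_V+Q+\frac s2d_W^2\Big).\tag{4}$$

Condition (4) can be tested without products.

**Definition 3.** *A* scheme of level $s$ *makes no products itself. It issues requests with non-decreasing subspaces $W$. Whenever they are answered at level $s$, it returns a point of the required accuracy. Its* cost *is the number of requests plus the dimension of the last $W$.*

Let $\mathcal M(s)$ be the least worst-case cost of such a scheme. The worst case is over all answers and all instances with $A$ interlacing $\Lambda$. An answer at one level is an answer at every higher level, so $\mathcal M$ is non-decreasing.

**Algorithm 1** (Conjugate descent on $H=F+Q$ at level $s$)**.** *Start from a subspace $Z_0$, called the memory. For $i=1,2,\dots$:*

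1. *Have the request $(Q,Z_{i-1})$ answered at level $s$.*
2. *Let $x_i$ minimize $H$ on $V$, and obtain $(\ell_i,G_i)$ from Proposition 1.*
3. *Set $Z_i=Z_{i-1}+\operatorname{span}(x_i,G_i)$.*

Write $H_V=F_V+Q$, and recall that $x_0=0$. Since $x_{i-1}\in Z_{i-1}$, we have

$$\ell_i+\langle G_i,\cdot\rangle\le H_V,\qquad G_i\perp Z_{i-1},\qquad H(x_i)+\frac{\|G_i\|^2}{2s}\le\ell_i\le H(x_{i-1}).\tag{5}$$

With $\delta_i=H(x_{i-1})-H(x_i)$, this gives $\|G_i\|^2\le2s\delta_i$.

We shall answer the requests of one scheme by runs of Algorithm 1. These runs share one memory, to which the requested $W$ is added at the start of each run. The result is a new scheme. Its cost is at most three times the total number of rounds, plus the dimension of the last $W$.

### 4.2 Acceleration

**Lemma 1.** *For every integer $m\ge1$, $\ \mathcal M(m^2\sigma/4)\le3m\,\mathcal M(\sigma)$.*

*Proof.* It suffices to show that $m$ rounds at level $s=m^2\sigma/4$, with $W\subset Z_0$, answer $(Q,W)$ at level $\sigma$.

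Take the final $V$ and any $y$ with $H_V(y)<H(x_m)$. Put $D_i=\ell_i-H_V(y)$ for $i\le m$, and $D_{m+1}=H(x_m)-H_V(y)$. By (5),
$$0<D_i\le-\langle G_i,y\rangle,\qquad 0<\|G_i\|^2\le2s(D_i-D_{i+1}).$$
The $G_i$ are orthogonal to each other and to $W$. The inequalities of Bessel and Cauchy–Schwarz give
$$d_W(y)^2\ge\sum_{i=1}^m\frac{\langle G_i,y\rangle^2}{\|G_i\|^2}\ge\frac1{2s}\sum_{i=1}^m\Big(\frac1{D_{i+1}}-\frac1{D_i}\Big)^{-1}\ge\frac{m^2D_{m+1}}{2s}.\tag{6}$$
Hence $H(x_m)\le H_V(y)+\frac\sigma2d_W(y)^2$. ∎

### 4.3 Deflation

Fix $t>\sigma\ge0$, and assume that $\sigma>0$ or $\lambda_1>0$. On $W^\perp$, define a positive definite operator $S$ by
$$\langle z,Sz\rangle=\min_{z'\in W}\langle z+z',A(z+z')\rangle+\sigma\|z\|^2.$$
Write $S_Y$ for its compression to a subspace $Y$. For $Z\supset W$, let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $S_{Z\cap W^\perp}$, and put
$$\Psi(Z,W)=\sum_j\log^+\frac t{\mu_j}=\max_{Y\subset Z\cap W^\perp}\big(\dim Y\,\log t-\log\det S_Y\big).$$
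The second expression follows from interlacing. It shows that $\Psi$ is non-decreasing in $Z$.

**Lemma 2.**

1. *$0\le\Psi(Z,W)\le\bar\Psi:=\sum_i\log^+\frac t{\lambda_i+\sigma}$.*
2. *For $z\notin Z$,*
$$\Psi(Z+\mathbb Rz,W)\ge\Psi(Z,W)+\log^+\frac{t\,d_Z(z)^2}{\langle z,Az\rangle+\sigma d_W(z)^2}.$$
3. *If $\sigma>0$ and $W\subset W'\subset Z$, then*
$$\Psi(Z,W')\ge\Psi(Z,W)-(\dim W'-\dim W)\log(t/\sigma).$$

*Proof.* 1. The minimizer $z'$ can be chosen linear in $z$, and $\|z+z'\|\ge\|z\|$. The min–max principle then gives $\mu_j\ge\lambda_j+\sigma$.

2\. Let $Y$ attain the maximum for $Z$, and let $\bar z$ be the projection of $z$ on $W^\perp$. Comparing Gram determinants,
$$\frac{\det S_{Y+\mathbb R\bar z}}{\det S_Y}=\frac{\min_{y\in Y}\langle\bar z-y,S(\bar z-y)\rangle}{d_Y(\bar z)^2}\le\frac{\langle z,Az\rangle+\sigma d_W(z)^2}{d_Z(z)^2}.$$
Use the better of $Y$ and $Y+\mathbb R\bar z$.

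3\. The form for $W'$ is at most the restriction of the form for $W$. So its $j$-th eigenvalue is at most $\mu_{j+d}$, where $d=\dim W'-\dim W$. Each of the $d$ lost terms is at most $\log(t/\sigma)$. ∎

**Lemma 3.** *Let $g=\log(t/s)\ge4$. Run Algorithm 1 at level $s$ on $H=F+Q+\frac\sigma2d_W^2$, with $W\subset Z_0$, and put $\Psi_i=\Psi(Z_i,W)$. If $\delta_a,\dots,\delta_b$ are positive, then*
$$(b-a)\,g/8\le2(\Psi_b-\Psi_0)+\log(\delta_a/\delta_b).$$

*Proof.* Let $a\le i<b$, $z=x_{i-1}-x_{i+1}$ and $q=\delta_{i+1}/\delta_i$. By (5),
$$\langle G_i,z\rangle\ge\ell_i-H(x_{i+1})\ge\delta_{i+1}.$$
Hence $d_{Z_{i-1}}(z)^2\ge\delta_{i+1}^2/(2s\delta_i)$. The point $x_{i+1}$ minimizes $H$ on a subspace containing $x_{i-1}$, so
$$\langle z,Az\rangle+\sigma d_W(z)^2\le2(\delta_i+\delta_{i+1}).$$
Lemma 2 now gives
$$\Psi_{i+1}-\Psi_{i-1}\ge\log^+\big(2^{g-3}\min(q,q^2)\big)\ge\log q+\frac{g-3}2.$$
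For $q<1$, the last step uses $\log^+x\ge\frac12\log x$. Sum over $i$ and use $(g-3)/2\ge g/8$. ∎

Put $M_p=\mathcal M(\sigma_p/16)$.

**Proposition 3.** *There is a universal $C_1\ge1$ such that, for $g\ge4$ and $0\le q\le p$,*
$$\mathcal M(2^{-g}\sigma_p)\le\frac{C_1}g\Big((p-q+g)M_q+\sum_{j=q}^pN_j\Big),\tag{7}$$
$$\mathcal M(2^{-g}\sigma_p)\le\frac{C_1}g\Big(g+U_0+\sum_{j=0}^pN_j\Big),\tag{8}$$
$$\mathcal M(2^{-g}\sigma_0)\le\frac{C_1}g\,(g+U_0).\tag{9}$$

*Proof.* Let $t=\sigma_p$ and $s=2^{-g}t$.

*Proof of (7).* Put $\sigma=\sigma_q/16$. We may assume $s>\sigma$, since otherwise $\mathcal M(s)\le M_q$. To answer a request $(Q,W)$ at level $\sigma$, run Algorithm 1 at level $s$ on $H=F+Q+\frac\sigma2d_W^2$. Stop as soon as the request is answered.

Suppose it is still unanswered after round $i\ge2$. Take any $y$, put $D=d_W(y-x_{i-1})$, and evaluate the minorant in (5) at $(x_{i-1}+y)/2$:
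$$\ell_i-\tfrac12\|G_i\|D\le\tfrac12H(x_{i-1})+\tfrac12H_V(y)-\tfrac\sigma8D^2.$$
Minimizing over $D$ gives
$$\inf H_V\ge2\ell_i-H(x_{i-1})-\|G_i\|^2/\sigma\ge H(x_i)-3(s/\sigma)\delta_i.$$
Since the request is unanswered, $\inf H_V<H(x_i)-\frac\sigma2d_W(x_i)^2$. Thus $\frac\sigma2d_W(x_i)^2<3(s/\sigma)\delta_i$, and in particular $\delta_i>0$. The answer obtained in round 1, tested at $x_i$, yields
$$\delta_2\le H(x_1)-H(x_i)\le\tfrac s2d_W(x_i)^2\le(t/\sigma)^2\delta_i.$$
By Lemma 3, the run ends after at most
$$3+\frac{16}g\big(\Delta\Psi+\log(t/\sigma)\big)$$
rounds, where $\Delta\Psi$ is the increase of the potential during the run.

Apply this to every request of a scheme of cost $M_q$. Between runs, the potential falls only when $W$ grows. By Lemma 2, the increases $\Delta\Psi$ therefore sum to at most $\bar\Psi+M_q\log(t/\sigma)$. Finally,
$$\log(t/\sigma)=2(p-q)+4,\qquad\bar\Psi\le4N_q+2\sum_{j=q+1}^pN_j.$$
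This proves (7).

*Proof of (8) and (9) under (D).* The single request $(0,\{0\})$, answered at level $\rho$, solves the problem. Hence $M_0\le1$, which gives (9). Then (8) follows from (7) with $q=0$, because $N_j\ge1$.

*Proof of (8) and (9) under (R).* Run $J$ rounds on $H=F$, with $\sigma=0$ and $W=\{0\}$. For the analysis, add a round in which $V$ is the whole space, so that $\delta_{J+1}=F(x_J)-F^*$. If $\delta_i=0$ for some $i\le J$, then $G_i=0$ and $x_i$ is optimal by (5). Otherwise Lemma 3 applies. In both cases
$$F(x_J)-F^*\le2^{\,2\bar\Psi-Jg/8}\,\big(F(0)-F^*\big).\tag{10}$$
Take $J=\lceil8(U_0+2\bar\Psi)/g\rceil$. Here $\bar\Psi\le2\sum_{j=1}^pN_j$, and this sum is empty when $p=0$. ∎

### 4.4 Combining the scales

Each nesting loses a constant factor. The next proof chooses the levels so that these losses do not accumulate.

**Proposition 4.** *We have $M_p\le CU_p$ for all $p$. Moreover, if $g\ge4$, $N_p\le k$ and $U_p\le kg$, then $\mathcal M(2^{-g}\sigma_p)\le Ck$.*

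*Proof.* Let $\eta=1/(24C_1)$ and $\Gamma_p=\max_{q<p}M_q/U_q$, with $\Gamma_0=0$. We first show that the hypotheses of the second statement imply
$$\mathcal M(2^{-g}\sigma_p)\le C_1k\,(\eta\Gamma_p+8/\eta).\tag{11}$$

Let $q<p$ be the largest index with $(p-q+g)U_q\le\eta kg$. If there is none, put $q=0$. Let $j_1>j_2>\cdots$ be the indices strictly between $q$ and $p$ for which $N_j>U_j$.

The sequence $U$ doubles at each of these indices, so $2^iU_{j_i}\le kg$. The choice of $q$ then gives $\eta2^i<p-j_i+g$. Each of the other $p-j_i-i$ indices in $[j_i,p)$ increases $U$ by at least $N_{j_i}$. Therefore
$$\eta2^iN_{j_i}\le(p-j_i-i)N_{j_i}+(i+g)N_{j_i}\le(i+2)kg.$$
Summing, $\sum_iN_{j_i}\le4kg/\eta$. The remaining interior indices contribute at most $U_p\le kg$, and the endpoints at most $2k$. Thus
$$\sum_{j=q}^pN_j\le(2+4/\eta)\,kg.$$
Now (11) follows from (7) if an index with the required property exists, and from (8) otherwise.

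Next take any $p$. Let $p'\le p$ be the largest index with $N_{p'}\le U_{p'}$, or $p'=0$ if there is none. Then $U_p\ge2^{p-p'-1}U_{p'}$, while Lemma 1 gives $M_p\le6\cdot2^{p-p'}M_{p'}$. So $M_p/U_p\le12M_{p'}/U_{p'}$.

Bound $M_{p'}$ by (11) with $k=U_{p'}$ and $g=4$, or by (9) if $p'=0$. We obtain $M_p/U_p\le\Gamma_p/2+C$. By induction, $\Gamma_p$ is bounded by a universal constant. With (11), this proves both statements. ∎

## 5 Proximal conjugate algorithm

We now answer the innermost requests by proximal steps, derive the speed of convergence, and show that it cannot be improved.

### 5.1 The algorithm

Choose $0\le\alpha<\beta$, and put $w=\beta-\alpha$, $\gamma=(\alpha+\beta)/2$ and $\tau=\beta+w$. Let $\Pi$ be the orthogonal projector on $V^\perp$. The matrix
$$B=A-\Pi(A-\tau I)\Pi$$
is known, since it replaces the only unknown block of $A$ by $\tau I$.

**Algorithm 2** (Proximal step for a given $Q$)**.**

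1. *If some $y\notin V$ satisfies $\langle y,By\rangle\le0$, take this $y$. Otherwise let $y$ minimize $\frac12\langle y,By\rangle+f_2(y)+Q(y)$.*
2. *Set $v=\Pi y$ and $u=\Pi(A-\gamma I)v$.*
3. *Add $v$, $u$ and $Au$ to $V$.*

A step uses at most three products. For $V=\{0\}$ and $Q=0$, the point $y$ is the usual forward–backward point.

The minimizer in step 1 exists. Indeed, in that case $B\succeq0$ and $\ker B\subset\ker A$, so every direction of recession of the model is one of $F$.

Call a step *good* if $\|u\|\le\frac w2\|v\|$, and *bad* otherwise.

**Lemma 4.** *A good step answers at level $w$ every request $(Q,W)$ with $W$ contained in the previous $V$. If $A$ has $r$ eigenvalues outside $[\alpha,\beta]$, then at most $r$ steps are bad in total, even if $Q$ changes and $V$ is enlarged between steps.*

*Proof.* If $y$ is chosen by the first rule, then $v\ne0$ and
$$\langle v,(A-\tau I)v\rangle=\langle y,(A-B)y\rangle\ge0.$$
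So $\langle u,v\rangle\ge\frac{3w}2\|v\|^2$, and the step is bad.

In a good step, therefore, $-By\in\partial(f_2+Q)(y)$. Since $y$ belongs to the new $V$, the vector
$$G=(A-B)y=u-\tfrac{3w}2v$$
is a subgradient of $F_V+Q$ at $y$. It is orthogonal to the previous $V$. From $\|G+wv\|\le w\|v\|$ we get $-\langle G,y\rangle\ge\|G\|^2/(2w)$. Proposition 1, with $\ell=(F+Q)(y)-\langle G,y\rangle$, gives (4).

Let $(v_i,u_i)$ be the pairs from the bad steps. For $i<j$, the vectors $v_j,u_j$ are orthogonal to $v_i,u_i,Av_i,Au_i$. Normalize the two orthogonal families $(u_i)$ and $(v_i)$. The matrix of $A-\gamma I$ between them is then diagonal, with entries $\|u_i\|/\|v_i\|>w/2$. But $A-\gamma I$ has only $r$ singular values above $w/2$. ∎

### 5.2 Speed of convergence

**Theorem 1.** *Given $\Lambda$ and the requirement (R) or (D), there is a deterministic method that uses at most $CK$ products and solves every instance of (1) satisfying Assumption 1 with $A$ interlacing $\Lambda$. All its products can be taken at points of $\operatorname{dom}f_2$.*

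*Proof.* Take $\alpha=\lambda_K$ and $\beta=\alpha+w$, where $w=w_K$ if $w_K>0$, and $w=2^{-4U_0}\sigma_0$ otherwise. At most $2K-2$ eigenvalues of $A$ lie outside $[\alpha,\beta]$.

Answer each request of a scheme of level $w$ by adding $W$ to $V$ and repeating Algorithm 2 until a step is good. By Lemma 4 this takes at most $3\mathcal M(w)+6K$ products. It remains to show that $\mathcal M(w)\le CK$.

If $w_K\le0$, use (9). Otherwise take $p$ from (3), and put $g=\log(\sigma_p/w)$.

*Case $g<8$.* Let $a=\sqrt{\sigma_p/w}<16$, so that $U_p\le2Ka$. Apply Lemma 1 with $m=\lceil8/a\rceil\le24/a$. With Proposition 4, this gives $\mathcal M(w)\le3mM_p\le CK$.

*Case $g\ge8$.* Here $U_p\le Kg$. Put $h=\lfloor g/4\rfloor\ge g/8$ and $p'=p-h$. If $p'<0$, then $\log(\sigma_0/w)\ge g/2$, and (9) applies.

If $p'\ge0$, then $g'=\log(\sigma_{p'}/w)\ge g/2\ge4$. The increments in (2) are non-decreasing, so $h\min(U_{p'},N_{p'})\le Kg$. There are two possibilities.

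- If $U_{p'}\le8K$, then $\mathcal M(w)\le M_{p'}\le CK$.
- If $N_{p'}\le8K$, the second part of Proposition 4 applies with $p'$, $g'$ and $k=8K$.

For the last assertion, work in the linear span of $\operatorname{dom}f_2$, where the compression of $A$ still interlaces $\Lambda$. Query one relative interior point $\bar x$ of the domain. Each product $Av$ is then recovered from $A(\bar x+av)$, with $a>0$ small. ∎

The method is thus a nest of copies of Algorithm 1 around Algorithm 2, with levels computed from $\Lambda$ as in the proofs above.

### 5.3 The linear case and lower bounds

**Theorem 2.** *Fix $\Lambda$ and the requirement (R) or (D). A deterministic method needs at least $cK-1$ products in the worst case on each of the following classes of instances satisfying Assumption 1.*

- *(a) $A$ interlaces $\Lambda$, and $f_2$ is linear.*
- *(b) $A$ has spectrum exactly $\Lambda$, $f_2$ is a linear function plus the indicator of a subspace, and products are allowed only at points of $\operatorname{dom}f_2$.*
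- *(c) The instances are those of (b), products are unrestricted, and $\lambda_K\le\sigma_0$.*

Since $K\le\lceil(n+1)/2\rceil$, the condition in (c) holds whenever $\operatorname{rank}A<n/2$.

The proof builds a polynomial that oscillates on admissible eigenvalues. Put $\zeta=e^{-8U_0}$.

**Definition 4.** *A triple $[d,\xi,\sigma]$, with $d$ a non-negative integer and $\xi\ge4d$, is* attainable *if there are a polynomial $\omega$ of degree at most $d$ and nodes $\sigma_0\le\theta_1<\dots<\theta_{d+1}=\sigma$ such that*
$$\omega(0)=1,\qquad\theta_i\ge\lambda_i\ \ (i\le d),\qquad(-1)^{i-1}\omega(\theta_i)\ge\zeta e^{(\xi-3d)\theta_i/\sigma}\ \ (i\le d+1).$$

Such a polynomial has $d$ zeros in $(0,\sigma)$. Hence
$$(-1)^d\omega(\lambda)\ge\zeta e^{\xi-3d}(\lambda/\sigma)^d\qquad(\lambda\ge\sigma).\tag{12}$$
So we may always increase $\sigma$, or decrease $\xi$ down to $4d$. The choice $\omega=1$ shows that $[0,8U_0,\sigma_0]$ is attainable.

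For $2\sigma\le\alpha<\beta$ and $l\ge1$, let $R_l$ be the Chebyshev polynomial of degree $l$ for $[\alpha,\beta]$, normalized by $R_l(0)=1$. It alternates in sign at $l+1$ extremal points, from $\alpha$ to $\beta$. Its zeros exceed $2\sigma$, and $T_l(x)\le(2x)^l$ for $x\ge1$. Therefore
$$R_l(\lambda)\ge e^{-l\lambda/\sigma}\ \text{ on }[0,\sigma],\qquad|R_l|\ge\Big(\frac{\beta-\alpha}{4\beta}\Big)^l\ \text{ at the extremal points}.\tag{13}$$

**Lemma 5.** *Let $[d,\xi,\sigma]$ be attainable.*

1. *If $d'$ is an integer with $d\le d'\le\min(N(\sigma),\xi/4)$, then $[d',\xi+d/2,4\sigma]$ is attainable.*
2. *If $d,m\ge1$ and $N(j^2\sigma)\ge(j+1)d$ for $1\le j<m$, then $[md,4md,3m^2\sigma]$ is attainable.*

*Proof.* 1. Put $l=d'-d$. Multiply $\omega$ by $R_l$ for the interval $[2\sigma,4\sigma]$, and replace the last node by the extremal points. If $l=0$, just move the last node to $4\sigma$.

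Let $a=\xi-3d\ge d'$. The new exponent in Definition 4 is $a'=a+d/2-3l\ge0$. By (12) and (13), the old nodes require $a-l\ge a'/4$, and the new nodes require $a+d\ln2-l\ln8\ge a'$. Both inequalities hold. The new nodes are admissible because $d'\le N(\sigma)$.

2\. Put $S=m^2\sigma$. The function
$$P(\lambda)=\sigma\sin^2\big(m\arcsin\sqrt{\lambda/S}\big)$$
is a polynomial of degree $m$, with $P(0)=0$ and $P(\lambda)\le\lambda$ on $[0,S]$. There it has $m$ monotone branches onto $[0,\sigma]$, numbered $j=0,\dots,m-1$. Branch $j$ starts at $S\sin^2(j\pi/2m)\ge j^2\sigma$.

On each branch take the $d+1$ preimages of the nodes. Discard the largest one, except on the last branch. On the remaining $md+1$ points, $\omega_1=\omega\circ P$ alternates with modulus at least $\zeta$. The points of branch 0 are admissible because $P(\lambda)\le\lambda$. The others are admissible by the hypothesis on $N$. As in (12), we may move the last point to $S$.

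Finally, consider the polynomial
$$\Big(1+\frac{2\lambda}{3S}\Big)^{md}\omega_1\Big(\frac\lambda{1+2\lambda/(3S)}\Big).$$
This substitution moves each node to the right, and the last one to $3S$. On $[0,3S]$ the first factor is at least $e^{md\lambda/(3S)}$, as required. ∎

**Proposition 5.** *There is a universal $c_0>0$ such that, for every $p$, some triple $[d,\xi,\sigma_{p+1}]$ with $\xi\ge c_0U_p$ is attainable.*

*Proof.* Choose $c_0\le1/32$ so small that
$$h=2+2\lceil\ln(1/c_0)/\ln(33/32)\rceil$$
satisfies $c_0h\le\frac12$. We prove two statements by induction on $p$.

- $(\mathrm T_p)$ Some $[d,\xi,\sigma_{p+1}]$ is attainable with $d\le c_0U_p$ and $\xi\ge\max(4,c_0U_p)$.
- $(\mathrm S_p)$ If $N_p\le U_p/16$, then $[N_p,U_p/2,\sigma_{p+h}]$ is attainable.

*Proof of $(\mathrm T_p)$.* For $j\le p$ put $z_j=c_02^{j-p}U_p$, so that $z_j\le c_0U_j$. Let $q\le p$ be the largest index with $z_q<2$ or $N_q<z_q$. If there is none, put $q=0$. We claim that some $[d,\xi,\sigma_q]$ is attainable with $d\le z_q$ and $\xi\ge4\lceil z_q\rceil$.

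If $z_q\le2U_0$, take $[0,8U_0,\sigma_q]$. Otherwise $N_q<z_q\le c_0U_q$, and so
$$U_{\max(q-h,0)}\ge U_q-hN_q\ge U_q/2.$$
This forces $q\ge h$, because $z_q>2U_0$. It also gives $N_{q-h}\le U_{q-h}/16$. Now $(\mathrm S_{q-h})$ provides a triple with $d=N_{q-h}\le z_q$ and $\xi\ge U_q/4\ge8z_q$. The claim follows.

If $q\ge p-2$, the claim already gives $(\mathrm T_p)$. Otherwise $z_q\ge1$, and $d'=\lceil z_q\rceil$ satisfies
$$N_j\ge z_j\ge2^{j-q-1}d'\qquad(q<j\le p).$$
Raise the scale to $\sigma_{q+1}$, and use Lemma 5.1 to reach degree $d'$ at scale $\sigma_{q+2}$. Then apply Lemma 5.2 with $m=2^{p-q-2}$. Its hypothesis holds because, for $2^i\le j<2^{i+1}\le m$,
$$N(j^2\sigma_{q+2})\ge N_{q+2+i}\ge2^{i+1}d'\ge(j+1)d'.$$
We obtain $[md',4md',3\sigma_p]$, with $z_p/4\le md'\le z_p/2$. This proves $(\mathrm T_p)$.

*Proof of $(\mathrm S_p)$.* For $p=0$, apply Lemma 5.1 to $[0,8U_0,\sigma_0]$. If $p\ge1$ and $N_{p-1}\le U_{p-1}/16$, apply it to the triple of $(\mathrm S_{p-1})$. This is allowed because $N_p\le U_{p-1}/8$, and it gives $\xi=U_p/2$.

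In the remaining case $N_p>U_p/32\ge c_0U_p$. Start from $(\mathrm T_p)$, and apply Lemma 5.1 a total of $h-1$ times with $d'=\min(N_p,\lfloor\xi/4\rfloor)$. While $\xi<U_p/2$ we have $d'\ge\xi/16$, so two applications multiply $\xi$ by at least $33/32$. After $h-2$ applications, $\xi\ge U_p/2$. The last application gives $d=N_p$, at scale $\sigma_{p+h}$. ∎

*Proof of Theorem 2.* We may assume that $K$ exceeds any fixed universal constant. Put
$$k=K-1,\qquad w=w_k>0,\qquad\beta=\lambda_{n+1-k},\qquad\alpha=\max(\lambda_k,\beta/2),\qquad D=4e^{16}.$$
Then $\beta\ge w$ and $\beta-\alpha\ge w/2$.

*Step 1: a hard set of eigenvalues.* Let $p$ be the largest index with $16D\sigma_p\le\beta$, or $p=0$ if there is none. In both cases $\sigma_p>\beta/(64D)$. Since (3) fails at $k$,
$$c_0U_p/4\ge c_1k\ln(8\beta/w)\tag{14}$$
for a universal $c_1\in(0,\frac14]$. Put $m=\lfloor c_1k\rfloor\ge1$, so that $2(m+1)\le k$.

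Suppose first that $16D\sigma_0\le\beta$. Take the triple of Proposition 5 and multiply its nodes by $D$, replacing $\omega(\lambda)$ by $\omega(\lambda/D)$. Its last node is now at most $\alpha/2$, and $\xi-3d\ge c_0U_p/4$. Multiply by $R_m$ for $[\alpha,\beta]$, and replace the last node by the extremal points. By (12)–(14), the product alternates with modulus at least $\zeta$ on $d+m+1$ nodes, all in $[D\sigma_0,\beta]$.

Suppose next that $16D\sigma_0>\beta$. Under (D), inequality (14) bounds $k$ by a universal constant, so this case is excluded. Under (R), take $R_m$ alone, with $d=0$. It has modulus at least $\zeta$ at its extremal points, by (13) and (14).

In either case, put $L_i=\prod_{j\ne i}\theta_j/(\theta_j-\theta_i)$. These numbers alternate in sign, so Lagrange interpolation at 0 gives $\sum_i|L_i|\le1/\zeta$. Deleting the largest node decreases this sum. We may therefore keep only the first $m+1$ nodes, and recompute the $L_i$ for them. These nodes satisfy $\lambda_i\le\theta_i\le\beta\le\lambda_{n-m}$, so they interlace $\Lambda$.

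Let $\nu_i=|L_i|/\sum_j|L_j|$. Every polynomial $q$ of degree at most $m$ with $q(0)=1$ satisfies
$$\sum_i\nu_iq(\theta_i)^2\ge\Big(\sum_i\nu_i|q(\theta_i)|\Big)^2\ge\zeta^2.$$

Take the matrix $J=\operatorname{diag}(\theta_i)$ and $f_2=-\langle b,\cdot\rangle$, with $b_i=\sqrt{\nu_i\theta_i}$. Then $F(0)-F^*=\frac12$, whereas $F-F^*\ge\zeta^2/2$ on the Krylov space $\operatorname{span}(b,Jb,\dots,J^{m-1}b)$. Under (R) we have $\zeta^2>0$ only as large as $e^{-16U_0}$, so this establishes failure at the relative accuracy $\epsilon^{64}<\zeta^2$. Step 5 converts this to accuracy $\epsilon$. Under (D), the minimizer satisfies $\rho\|x^*\|^2\le\rho/\theta_1\le\zeta^2/4$, so (D) itself fails on the Krylov space.

Until Step 5, a point *fails* if $F-F^*\ge\zeta^2/2$ there. After an orthogonal change of basis, $J$ is tridiagonal, $b$ is parallel to $e_1$, and every point of $\operatorname{span}(e_1,\dots,e_m)$ fails.

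*Step 2: class (a).* Use $A=OJO^\top$, and choose the columns $o_1=e_1,o_2,\dots$ of the orthogonal matrix $O$ as the queries arrive [7, 18].

After $t$ queries, $o_1,\dots,o_{2t+1}$ are fixed. Given the next query $x$, choose $o_{2t+2}$ so that $x\in\operatorname{span}(o_1,\dots,o_{2t+2})$, and choose $o_{2t+3}$ freely. Since $J$ is tridiagonal, this determines $Ax$. The output after $T$ queries is placed in $\operatorname{span}(o_1,\dots,o_{2T+2})$ in the same way. It fails if $2T+2\le m$.

*Step 3: class (b).* By Proposition 2, $J$ is the leading block of a matrix $A_0$ with spectrum $\Lambda$. Constrain $x$ to $\mathbb R^{m+1}\times\{0\}$, and use $A=(O\oplus I)A_0(O\oplus I)^\top$. For a feasible query, the additional components of $Ax$ depend only on $O^\top x$, which is already fixed. So Step 2 applies unchanged.

*Step 4: class (c).* Now the eigenvalues of $J$ lie in $[\lambda_k,\beta]$. Cholesky factorization gives upper bidiagonal matrices $X,Y$ with
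$$J-\lambda_kI=wX^\top X,\qquad\beta I-J=wY^\top Y.$$
The map $x\mapsto(Xx,Yx)$ is an isometry, and it compresses $\lambda_kI\oplus\beta I$ to $J$.

Let $A_0=\operatorname{diag}\Lambda$. Since $2(m+1)\le k$, there are $2(m+1)$ orthogonal invariant planes, each with one eigenvalue at most $\lambda_k$ and one at least $\beta$. In half of them choose a unit vector with Rayleigh quotient $\lambda_k$, and in the others one with quotient $\beta$. Use these vectors as the coordinate axes for $Xx$ and $Yx$.

This realizes $J$ as the compression of $A_0$ to a subspace $E$ with orthonormal basis $e_1,\dots,e_{m+1}$. Moreover $e_j\in P_{j-1}+P_j$, where $P_0=\{0\}$ and $P_1,\dots,P_{m+1}$ are orthogonal invariant subspaces of dimension four. Let $P_\infty$ be the orthogonal complement of their sum. For $0\le j\le m$, put
$$\mathcal F_j=P_\infty+P_1+\dots+P_j+\mathbb Re_{j+1}.$$
Then $\mathcal F_j=\operatorname{span}(e_1,\dots,e_{j+1})\oplus(\mathcal F_j\cap E^\perp)$. Both summands grow strictly with $j$, and $A_0\mathcal F_j\subset\mathcal F_{j+1}$ for $j<m$.

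Constrain $x$ to $E$, and use $A=OA_0O^\top$, where $O$ preserves $E$ and is the identity on $\mathcal F_0$. After $t$ queries, $O$ is fixed on $\mathcal F_{2t}$. Extend it to $\mathcal F_{2t+1}$ so that the image contains the components of the next query in $E$ and in $E^\perp$. Extend it freely to $\mathcal F_{2t+2}$, which determines the answer. A feasible output after $T$ queries is placed in $O\operatorname{span}(e_1,\dots,e_{2T+2})$. Again it fails if $2T+2\le m$.

*Step 5: conclusion.* Under (D), these arguments give $T>m/2-1$.

Under (R), suppose that a method reaches accuracy $\epsilon$ with $T$ products from every feasible starting point. Run it 64 times, each time from its last output. This reaches accuracy $\epsilon^{64}$ with $64T$ products, within the same class. Since $U_0\le2\log(1/\epsilon)$, we have $\epsilon^{64}<\zeta^2$. Hence $64T>m/2-1$.

In both cases $T\ge cK-1$. ∎

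**Corollary 1.** *Let $T_{\mathrm{CG}}$ be the largest number of iterations that CG needs to meet (R) or (D) on a positive definite system whose matrix interlaces $\Lambda$. Then $1+T_{\mathrm{CG}}\asymp K$. Consequently $C(1+T_{\mathrm{CG}})$ products suffice for every instance in Theorem 1.*

*Proof.* Theorem 2(a), applied to CG, gives $1+T_{\mathrm{CG}}\ge cK$. Conversely, suppose CG has not succeeded after $m$ iterations on some system. Then no point of its $m$-th Krylov space is accurate enough. The adversary of Step 2 forces more than $m/2-1$ products on every deterministic method. Theorem 1 gives $m\le CK$. ∎

### 5.4 Remarks on the bound

**Examples.** Formula (3) gives the following orders when $n$ and the unspecified multiplicities are large enough. In the second and third rows, the constants may depend on $a>0$.

| List $\Lambda$ | Accuracy | Order of $K$ |
|---|---|---|
| copies of $\mu$ and of $L\ge2\mu$ | (R) | $\sqrt{L/\mu}\,\log(1/\epsilon)$ |
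| zeros, and $j^{-a}$ for $j=1,2,\dots$ | (D), $\rho\le1$ | $\rho^{-1/(2+a)}$ |
| $1+j^{-a}$ for $j=1,2,\dots$ | (R), $\epsilon\le\frac14$ | $\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| $r$ copies of $\mu$ with $1\le r\le\mu^{-1/2}$, and copies of $1$ and of $\kappa\ge2$ | (R), $\epsilon=\frac12$ | $\sqrt\kappa\,r\log\dfrac2{r^2\mu}$ |

**Remark 1** (A single loop)**.** Under (R), one may simply repeat Algorithm 2 with $Q=0$ and return the minimizer of $F$ on $V$. This needs only the parameter $\tau$. If $r$ eigenvalues lie outside $[\alpha,\beta]$, the number of steps needed is at most
$$r+C\inf_{t>0}\left(1+\frac{U_0+\sum_i\log^+(t/\lambda_i)}{\log(1+\sqrt{t/w})}\right).\tag{15}$$
To see this, use (10) at level $s=\min(w,t/16)$. If $w>s$, answer each request by $\lceil8\sqrt{w/t}\rceil$ good steps, as in Lemma 1. No other products occur: the vectors $G$ of Lemma 4 already lie in $V$, and Lemma 3 does not need the $G_i$ in the memory.

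Bound (15) has the classical form of [1]. For the last example it is of order $\sqrt\kappa\min(\mu^{-1/2},r\log(2/\mu))$. When $r\asymp\mu^{-1/2}/\log(1/\mu)$ and $\mu\to0$, this exceeds $K$ by a factor of order $\log(1/\mu)/\log\log(1/\mu)$. The nesting removes this factor.

**Remark 2** (Infeasible products)**.** The hypothesis in Theorem 2(c) cannot simply be dropped. Let $A$ have exactly the spectrum of the last example, and repeat Algorithm 2 in the whole space with $[\alpha,\beta]=[0,\kappa]$ and $Q=0$.

Every step is good. Since $A$ has at most three distinct eigenvalues, $V$ stays invariant under $A$. Hence $v$ has a component in the eigenspace of $\mu$ in at most $r$ steps. In all other steps, $G$ is orthogonal to that eigenspace.

Consider $m$ such steps following an iterate $x$, and apply (6) with $y=x^*$. The Bessel sum is at most $\langle x^*-x,A(x^*-x)\rangle\le2(F(x)-F^*)$. So the gap is multiplied by at most $4\kappa/m^2$, and $O(r+\sqrt\kappa)$ products suffice. Products at infeasible points can therefore exploit gaps inside the spectrum. We leave open the complexity of a general exact spectrum with unrestricted products.

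## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

[3] S. Becker, J. Fadili, and P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.*, 29:2445–2481, 2019.

[4] B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39:300–329, 2001.

[5] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[6] J. Chen and X. Yang. Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective. arXiv:2603.16573, 2026.

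[7] A. W. Chou. On the optimality of Krylov information. *J. Complexity*, 3:26–40, 1987.

[8] P. L. Combettes and V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.*, 4:1168–1200, 2005.

[9] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184:183–220, 2020.

[10] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 9:298–304, 1957.

[11] S. Hamana and Y. Narushima. Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150, 2026.

[12] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In *COLT*, 2022.

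[14] M. Kowalski. Proximal algorithm meets a conjugate descent. Preprint, July 2010.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[16] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[17] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23:1092–1125, 2013.

[18] A. S. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[19] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, pages 31–65. Academic Press, 1970.

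[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[22] T. Schmelzer and M. Stoll. Non-negative conjugate gradients. arXiv:2607.22121, 2026.

[23] V. Totik. Polynomial inverse images and polynomial inequalities. *Acta Math.*, 187:139–160, 2001.

[24] S. Wang, J. Fadili, and P. Ochs. Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems. arXiv:2410.11676, 2024.

[25] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 17:14–17, 1980.

[26] S. Zhao, Z. Frangella, and M. Udell. NysADMM: faster composite convex optimization via low-rank approximation. In *ICML*, 2022.
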